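\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,paralist}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{ass}{Assumption}

\def \E {\mathrm{E}}
\def \w {\mathbf{w}}
\def \g {\mathbf{g}}
\def \W {\mathcal{W}}
\def \HH {\mathcal{H}}
\def \PP {\mathbb{P}}
\def \wt {\widetilde{\w}}

\title{Stochastic Approximation Beyond the $O(1/T)$ Rate:\\ A Short Proof via the Last Stalled Epoch}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stochastic approximation can beat the $O(1/T)$ rate when the losses are smooth and nonnegative, the risk is strongly convex, and the minimal risk $F_*$ is small. Write $\lambda$ for the strong convexity parameter and $\kappa$ for the condition number, and fix $\alpha>1$. Zhang and Zhou (2019) showed that their two-phase algorithm FASA has expected excess risk $O(1/[\lambda T^\alpha]+\kappa F_*/T)$ once $T\geq\kappa^\alpha$. Their proof imports a convergence theorem for the first phase and sums the noise of the second phase by induction. We give a self-contained proof that treats both phases at once and estimates the noise of only one epoch: the last one in which the error fails to contract. The two terms of the bound correspond to the two phases in which this epoch may lie. As a result, their sum can be replaced by their maximum, with the same or smaller constants. The same argument gives linear convergence up to $O(F_*)$ for a fixed step size.
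\end{abstract}

\section{Introduction}
Many problems in learning and statistics take the form
\[
\min_{\w\in\W}\ F(\w)=\E_{f\sim\PP}[f(\w)],
\]
where $\W$ and $F$ are convex and the distribution $\PP$ is accessible only through samples. A stochastic approximation (SA) method draws one function per iteration and moves against its gradient. After $T$ iterations, we judge its output $\wt$ by the excess risk $F(\wt)-F_*$, where $F_*=\min_{\w\in\W}F(\w)$.

If $F$ is $\lambda$-strongly convex and the gradients are bounded, epoch gradient descent (Epoch-GD) attains an $O(1/[\lambda T])$ rate \citep{HK14}. \citet{ZZ19} proved that more is possible when the random functions are also nonnegative and $L$-smooth. Their fast algorithm for stochastic approximation (FASA) calls Epoch-GD twice. With $\kappa=L/\lambda$, its expected excess risk is $O(1/[\lambda T^\alpha]+\kappa F_*/T)$ for $T\geq\kappa^\alpha$. The two calls are analyzed separately. The first is covered by the theorem of \citet{HK14}, which is proved by induction over epochs. The second needs a one-epoch bound for smooth losses and another induction, which carries a geometric sum of noise terms.

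We show that the noise need not be tracked across epochs. Every epoch either shrinks the error by a prescribed factor or \emph{stalls}, and the error of a stalled epoch is bounded by its own noise level, whatever happened before it. It therefore suffices to look at the last stalled epoch of the whole run, after which the error only contracts. This gives the following results.
\begin{compactitem}
\item We prove the main theorem of \citet{ZZ19}, for the same algorithm, from one elementary lemma and without citing any convergence result. The bound becomes the maximum of two terms, and it no longer diverges as $\alpha\to1$.
\item The same lemma proves their second theorem, on a fixed step size, in a few lines and with a smaller constant.
\end{compactitem}

\section{Related Work}
We discuss earlier analyses of SA, and then the origins of the tools used below.

\subsection{Stochastic Approximation (SA)}
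The closest works are \citet{ZZ19}, to whom the algorithms and rates in this paper are due, and \citet{HK14}. Multistage schemes with shrinking step sizes have also been analyzed for accelerated methods \citep{AFGO19} and composite objectives \citep{ACJJS21}.

Short proofs are known for some variants of stochastic gradient descent (SGD) without restarts. \citet{LSB12} obtain the $O(1/[\lambda T])$ rate by weighted averaging. For unconstrained problems, \citet{Stich19} combines constant and decreasing step sizes. His result yields an $O(LR^2e^{-T/(4\kappa)}+\kappa F_*/T)$ rate for smooth nonnegative losses, where $R$ is the initial distance to the optimum. The first term decays faster than that of FASA. These proofs solve recursions tailored to their own step sizes and weights, and they do not bound the output of FASA.

\subsection{Proof Techniques}
The one-step inequality for projected SGD is classical \citep{Zinkevich03,NJLS09}. Linking consecutive epochs by quadratic growth, and the bound (\ref{eqn:init}) on the initial error, come from \citet{HK14}. The use of the self-bounding property to obtain bounds in terms of $F_*$ follows \citet{SST10}.

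It is also well known that a subgradient method makes progress until its error is comparable to the step size \citep{NB01}. \citet{YL18} split cases, inside an induction over restarts, according to whether the target accuracy has been reached. Selecting the last index at which a sequence fails to decrease is a familiar device in proofs of asymptotic convergence \citep{Mainge08}. Our contribution is to observe that a quantitative form of this device, applied across both calls of FASA, replaces both inductions without any loss in the constants.

\section{Our Results}
After fixing the setting, we recall each algorithm and state its guarantee.

\subsection{Assumptions}
The domain $\W$ is a nonempty closed convex subset of a Hilbert space $\HH$, and $\Pi_\W$ is the projection onto it. As usual, the samples are independent and $\E[\nabla f(\w)]=\nabla F(\w)$. The minimizer of $F$ over $\W$ is denoted by $\w_*$.

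\begin{ass}\label{ass:smooth}
Almost surely, $f$ is nonnegative and has an $L$-Lipschitz gradient on $\HH$.
\end{ass}

\begin{ass}\label{ass:strong}
$F$ is $\lambda$-strongly convex on $\W$.
\end{ass}

\begin{ass}\label{ass:grad}
Almost surely, $\|\nabla f(\w)\|\leq G$ for all $\w\in\W$.
\end{ass}

\paragraph{Remark 1} Apart from the convexity of $F$, we need three standard consequences of these assumptions, each valid for all $\w\in\W$.
\begin{compactitem}
\item Assumption~\ref{ass:smooth} gives $0\leq f(\w-\nabla f(\w)/L)\leq f(\w)-\|\nabla f(\w)\|^2/(2L)$, which is the self-bounding property
\begin{equation}\label{eqn:self}
\|\nabla f(\w)\|^2\leq 2Lf(\w).
\end{equation}
\item Assumption~\ref{ass:strong} and the optimality condition $\langle\nabla F(\w_*),\w-\w_*\rangle\geq0$ give quadratic growth:
\begin{equation}\label{eqn:growth}
\|\w-\w_*\|^2\leq\frac{2}{\lambda}\big(F(\w)-F_*\big).
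\end{equation}
\item Assumption~\ref{ass:grad} gives $F(\w)-F_*\leq G\|\w-\w_*\|$. Squaring this and using (\ref{eqn:growth}), we get
\begin{equation}\label{eqn:init}
F(\w)-F_*\leq\frac{2G^2}{\lambda}.
\end{equation}
\end{compactitem}

\paragraph{Remark 2} \citet{ZZ19} state smoothness over $\W$ only, and then invoke (\ref{eqn:self}) with $4L$ in place of $2L$. That step needs control of $f$ outside $\W$, which is why we state Assumption~\ref{ass:smooth} on $\HH$. Appendix~\ref{app:counter} shows that their theorem is false if smoothness is required only on $\W$. Appendix~\ref{app:four} shows how to recover their bound if one assumes just the $4L$ inequality on $\W$. Hence every case in which the original proof is valid is covered here.

\subsection{The General Bound}
\subsubsection{The Guarantee for FASA}
An \emph{epoch} with index $k$, step size $\eta_k$ and length $T_k$ starts from a point $\w_1^k\in\W$, draws $f_1^k,\ldots,f_{T_k}^k$ from $\PP$, and computes
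\[
\w_{t+1}^k=\Pi_\W\big[\w_t^k-\eta_k\nabla f_t^k(\w_t^k)\big]\quad(1\leq t\leq T_k),
\qquad
\w_1^{k+1}=\frac{1}{T_k}\sum_{t=1}^{T_k}\w_t^k.
\]
Epoch-GD runs such epochs in succession, halving the step size and doubling the length each time. It returns its current point when the next epoch would exceed its budget of samples. FASA consists of two calls, each with budget $T/2$.
\begin{compactenum}
\item Run Epoch-GD from any point of $\W$, with initial step size $1/\lambda$ and initial length $4$.
\item Run Epoch-GD from the resulting point, with initial step size $1/(4L)$ and initial length $2^{\alpha+3}\kappa$. Return its output $\wt$.\footnote{Like \citet{ZZ19}, we treat the prescribed epoch lengths as integers. If $2^{\alpha+3}\kappa$ is rounded up, our proof gives Theorem~\ref{thm:main} with $\kappa$ replaced by $\lceil2^{\alpha+3}\kappa\rceil/2^{\alpha+3}$.}
\end{compactenum}

\begin{thm}\label{thm:main}
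Let Assumptions~\ref{ass:smooth}, \ref{ass:strong} and \ref{ass:grad} hold. For all $\alpha\geq1$ and $T\geq1$, the output of FASA satisfies
\[
\E[F(\wt)]-F_*\leq\max\left\{\frac{2^{\alpha^2+5\alpha+5}G^2}{\lambda T^\alpha}\cdot\frac{\kappa^\alpha}{T},\ \ \frac{2^{\alpha+6}\kappa F_*}{T}\right\}.
\]
\end{thm}

For $\alpha>1$ we have $2^{\alpha+6}=2^{2\alpha+5}/2^{\alpha-1}<2^{2\alpha+5}/(2^{\alpha-1}-1)$, so the original statement follows at once.

\begin{cor}[Theorem 1 of \citealp{ZZ19}]\label{cor:main}
If in addition $\alpha>1$ and $T\geq\kappa^\alpha$, then
\[
\E[F(\wt)]-F_*\leq\frac{2^{\alpha^2+5\alpha+5}G^2}{\lambda T^\alpha}+\frac{2^{2\alpha+5}\kappa F_*}{(2^{\alpha-1}-1)T}.
\]
\end{cor}

\subsubsection{Comparisons with Previous Results}
Our proof shares the basic SGD inequality with that of \citet{ZZ19}. It differs in what is built on this inequality.
\begin{compactitem}
\item The convergence theorem of \citet{HK14} is no longer an input. The two calls form one sequence of epochs, and no intermediate bound is needed for the point passed between them.
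\item The separate one-epoch bounds for Lipschitz and smooth losses give way to Lemma~\ref{lem:stall}, which uses neither property.
\item There is no induction hypothesis to find and no series of noise terms to sum. That series is the source of the factor $1/(2^{\alpha-1}-1)$ in Corollary~\ref{cor:main}, which Theorem~\ref{thm:main} avoids.
\end{compactitem}
The factor $\kappa^\alpha/T$ in Theorem~\ref{thm:main} is already implicit in the original proof.

\subsection{The Bound for Small Risk}
The second algorithm of \citet{ZZ19}, Epoch-GD-F, has a parameter $\beta>1$. From any $\w_0\in\W$, it runs $K=\lfloor T/(16\beta\kappa)\rfloor$ epochs, all with step size $1/(4\beta L)$ and length $16\beta\kappa$, and returns $\wt=\w_1^{K+1}$.

\begin{thm}\label{thm:fixed}
Let Assumptions~\ref{ass:smooth} and \ref{ass:strong} hold. The output of Epoch-GD-F satisfies
\[
\E[F(\wt)]-F_*\leq\max\left\{\frac{F(\w_0)-F_*}{2^K},\ \frac{F_*}{2\beta-1}\right\}.
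\]
\end{thm}

\paragraph{Remark 3} This implies the bound $(F(\w_0)-F_*)/2^K+2F_*/\beta$ of \citet{ZZ19}.

\section{Analysis}
Consider any sequence of consecutive epochs. Put $\Delta_0=F(\w_1^1)-F_*$, and for $k\geq1$ define
\[
\Delta_k=\frac{1}{T_k}\sum_{t=1}^{T_k}\E[F(\w_t^k)]-F_*,\qquad
M_k=\frac{1}{T_k}\sum_{t=1}^{T_k}\E\big[\|\nabla f_t^k(\w_t^k)\|^2\big],\qquad
\rho_k=\frac{2}{\lambda\eta_kT_k}.
\]
These quantities are deterministic.\footnote{They are also finite. By (\ref{eqn:self}), the step from $\w_t^k$ has second moment at most $2L\eta_k^2\,\E[F(\w_t^k)]$, and the smooth function $F$ grows at most quadratically. So every iterate has a finite second moment.} By Jensen's inequality,
\begin{equation}\label{eqn:jensen}
\E[F(\w_1^{k+1})]-F_*\leq\Delta_k\qquad(k\geq0),
\end{equation}
so it suffices to bound $\Delta_k$ for the final epoch. We say that epoch $k$ \emph{contracts} if $\Delta_k\leq\rho_k\Delta_{k-1}$, and that it \emph{stalls} otherwise.

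\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:main}
The proof rests on the following lemma.

\begin{lemma}\label{lem:stall}
Under Assumption~\ref{ass:strong}, if epoch $k$ stalls, then $\Delta_k\leq\eta_kM_k$.
\end{lemma}

Let the two calls complete $m\geq0$ and $n\geq0$ epochs, and number all these epochs $1,\ldots,m+n$. The parameters of FASA are then
\[
\eta_k=\frac{2^{1-k}}{\lambda},\quad\rho_k=\frac12\quad(1\leq k\leq m),
\qquad\quad
\eta_{m+i}=\frac{2^{-i}}{2L},\quad\rho_{m+i}=2^{-\alpha}\quad(1\leq i\leq n).
\]
One more epoch would exceed the budget of either call, so $4\cdot2^{m+1}>T/2$ and $2^{\alpha+3}\kappa\cdot2^{n+1}>T/2$. Equivalently,
\begin{equation}\label{eqn:count}
2^{-m}<\frac{16}{T},\qquad 2^{-n}<\frac{2^{\alpha+5}\kappa}{T}.
\end{equation}
Let $j$ be the last epoch that stalls, with $j=0$ if none does. Every epoch after $j$ contracts.

\paragraph{Case 1: $j\leq m$.} We have $\Delta_j\leq2^{1-j}G^2/\lambda$. For $j=0$ this is (\ref{eqn:init}), and for $j\geq1$ it is Lemma~\ref{lem:stall} with $M_j\leq G^2$. Hence
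\[
\Delta_{m+n}\leq2^{-\alpha n}\,2^{-(m-j)}\Delta_j\leq2^{-\alpha n}\,2^{-m}\,\frac{2G^2}{\lambda}
\overset{\text{(\ref{eqn:count})}}{\leq}\left(\frac{2^{\alpha+5}\kappa}{T}\right)^{\alpha}\frac{32G^2}{\lambda T},
\]
which is the first term of the maximum.

\paragraph{Case 2: $j=m+i$ with $i\geq1$.} By (\ref{eqn:self}), $M_j\leq2L(\Delta_j+F_*)$, so Lemma~\ref{lem:stall} gives $\Delta_j\leq2^{-i}(\Delta_j+F_*)$. Since $2^{-i}\leq1/2$, it follows that $\Delta_j\leq2^{1-i}F_*$. Each later epoch at least halves the error, because $\alpha\geq1$. Hence
\[
\Delta_{m+n}\leq2^{-(n-i)}\Delta_j\leq2^{1-n}F_*\overset{\text{(\ref{eqn:count})}}{\leq}\frac{2^{\alpha+6}\kappa F_*}{T},
\]
which is the second term. As $\wt=\w_1^{m+n+1}$, the theorem follows from (\ref{eqn:jensen}). \qed

\subsection{Proof of Lemma~\ref{lem:stall}}
Write $\g_t=\nabla f_t^k(\w_t^k)$ and $r_t=\E[\|\w_t^k-\w_*\|^2]$. Projection does not increase the distance to $\w_*$, so
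\[
r_{t+1}\leq r_t-2\eta_k\E[\langle\g_t,\w_t^k-\w_*\rangle]+\eta_k^2\E[\|\g_t\|^2].
\]
Since $f_t^k$ is independent of $\w_t^k$ and $F$ is convex, the expected inner product is at least $\E[F(\w_t^k)]-F_*$. Summing over $t$ and dividing by $\eta_kT_k$, we obtain
\begin{equation}\label{eqn:epoch}
2\Delta_k\leq\frac{r_1}{\eta_kT_k}+\eta_kM_k
\overset{\text{(\ref{eqn:growth}),\,(\ref{eqn:jensen})}}{\leq}\rho_k\Delta_{k-1}+\eta_kM_k.
\end{equation}
If epoch $k$ stalls, then $\rho_k\Delta_{k-1}<\Delta_k$, and the lemma follows. \qed

\subsection{Proof of Theorem~\ref{thm:fixed}}
Here $\rho_k=1/2$ for all $k$. If no epoch stalls, then $\Delta_K\leq2^{-K}\Delta_0$. Otherwise, let $j$ be the last one that does. Lemma~\ref{lem:stall} and (\ref{eqn:self}) give $\Delta_j\leq(\Delta_j+F_*)/(2\beta)$, and therefore $\Delta_K\leq\Delta_j\leq F_*/(2\beta-1)$. In both cases, (\ref{eqn:jensen}) completes the proof. \qed

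\section{Conclusion and Future Work}
The risk of FASA is controlled by the last epoch that fails to contract. If that epoch belongs to the first call, or does not exist, we get the $O(1/[\lambda T^\alpha])$ term for $T\geq\kappa^\alpha$. If it belongs to the second call, we get the $O(\kappa F_*/T)$ term. This one case distinction proves the theorem of \citet{ZZ19}, and the same reasoning handles their algorithm with a fixed step size.

We defined stalling through expectations, so our bounds, like the original ones, concern the expected risk. It would be interesting to know whether a pathwise version of the argument gives comparable bounds with high probability.

\appendix
\section{Comparison with the Assumptions of Zhang and Zhou (2019)}
This appendix justifies Remark 2. It is not used in the proofs above.

\subsection{Smoothness on the Domain Alone Is Not Enough}\label{app:counter}
It is known that self-bounding requires care on constrained domains. \citet{ZLZ19} point out that nonnegativity is needed outside $\W$, and \citet[Proposition 6]{NN26} list self-bounding as a separate hypothesis for constrained empirical risk minimization. The following example shows that the bound of Corollary~\ref{cor:main} can fail for losses that are convex and nonnegative everywhere and smooth on $\W$.

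Let $T\geq64$, $\W=[0,1/T]$ and $f(w)=w^2/2+|2/T+zw|$, where $z=1$ with probability $3/4$ and $z=-1$ otherwise. On $\W$, we have $f'(w)=w+z$ and $F(w)=w^2/2+w/2+2/T$. Thus $L=\lambda=1$, $G=2$ and $F_*=2/T$. For $\alpha=2$, the bound of Corollary~\ref{cor:main} equals $(2^{21}+2^{10})/T^2$.

The second call completes at least one epoch. Its last epoch $k$ has $\eta_kT_k=8$ and $32\leq T_k\leq T/2$, so $16/T\leq\eta_k\leq1/4$. Whenever $z=-1$ is drawn, the update $(1-\eta_k)w+\eta_k$ exceeds $1/T$ and is projected to $1/T$. Every iterate of this epoch after the first therefore has mean at least $1/(4T)$. It follows that
\[
\E[F(\widetilde w)]-F_*\geq\frac{\E[\widetilde w]}{2}\geq\frac{T_k-1}{T_k}\cdot\frac{1}{8T}\geq\frac{1}{16T},
\]
which exceeds the bound for $T\geq2^{26}$.

\subsection{Assuming Only the Inequality Used in the Original Proof}\label{app:four}
Replace Assumption~\ref{ass:smooth} by the hypothesis that, almost surely, $\|\nabla f(\w)\|^2\leq4Lf(\w)$ on $\W$. We check that Corollary~\ref{cor:main} still holds.

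Case 1 of Section~\ref{sec:main} does not use smoothness. Applied to the first $m$ epochs alone, it gives $\Delta_m\leq32G^2/(\lambda T)$. For $1\leq i\leq n$, we have $\eta_{m+i}M_{m+i}\leq2^{1-i}(\Delta_{m+i}+F_*)\leq\Delta_{m+i}+2^{1-i}F_*$, so (\ref{eqn:epoch}) yields $\Delta_{m+i}\leq2^{-\alpha}\Delta_{m+i-1}+2^{1-i}F_*$. With $b=2F_*/(1-2^{1-\alpha})$, this reads
\[
\Delta_{m+i}-2^{-i}b\leq2^{-\alpha}\big(\Delta_{m+i-1}-2^{-(i-1)}b\big).
\]
Consequently,
\[
\Delta_{m+n}\leq2^{-\alpha n}\Delta_m+2^{-n}b
\overset{\text{(\ref{eqn:count})}}{\leq}
\frac{2^{\alpha^2+5\alpha+5}G^2}{\lambda T^\alpha}\cdot\frac{\kappa^\alpha}{T}+\frac{2^{2\alpha+5}\kappa F_*}{(2^{\alpha-1}-1)T}.
\]
The claim follows from (\ref{eqn:jensen}) and $T\geq\kappa^\alpha$.

\end{document}
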